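# Agnostic Learning of Decision Trees in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees with $s$ leaves can be learned in polynomial time from membership queries under the uniform distribution. The known algorithms work through the Fourier spectrum and take time at least quadratic in $s$, even without noise, while the known lower bound is essentially linear. We show that the correct exponent is one. For every fixed $\kappa>0$, we agnostically learn size-$s$ decision trees on $n$ variables to error $\mathrm{opt}+\varepsilon$ in time $n\,s^{1+\kappa}\,\mathrm{poly}(\log n,1/\varepsilon)$. The queries are non-adaptive, and the hypothesis can be evaluated within the same time bound. The guarantee extends to convex Lipschitz losses, averages of trees, and disjoint DNF formulas. The algorithm queries a product grid and extrapolates from it one block of variables at a time. Accumulating the disagreement between consecutive blocks keeps the noise from being amplified.

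## 1 Introduction

A learner with membership queries may ask for the value of an unknown function $f:\{0,1\}^n\to\{-1,1\}$ at any point. In the agnostic setting nothing is assumed about $f$. The learner must predict $f$ on a uniformly random input almost as well as the best decision tree with $s$ leaves. Kushilevitz and Mansour [17] solved the noiseless problem in polynomial time, and Gopalan, Kalai and Klivans [12] solved the agnostic one.

The exponent of $s$ has remained undetermined. A tree is described by $O(s\log n)$ bits, so an inefficient learner needs about that many examples at constant accuracy. Efficient learners instead search for large Fourier coefficients, and this has a quadratic cost. The addressing function, in which $a$ bits select one of $2^a$ data bits, has a tree with $s=2^{a+1}$ leaves. Its spectrum consists of $s^2/4$ coefficients of equal magnitude, so even writing down an accurate Fourier approximation takes time $\Omega(s^2)$.

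In this paper we close the gap. We split the variables at random into $k$ blocks. When all blocks but one are fixed, the tree effectively has depth about $(\log s)/k$, and about $s^{1/k}$ queries suffice to learn it. We query the Cartesian product of $k$ such query sets, which has about $s$ points. The learner used inside a block must be economical with queries, but it may be slow: a polynomial in $s^{1/k}$ is negligible once $k$ is large.

To our knowledge, this is the first algorithm for the problem whose running time is subquadratic in $s$, with or without noise.

## 2 Related Work

The algorithm of [17] rests on the Goldreich–Levin procedure [9]. Faster versions of that procedure, due to Levin [18], Bshouty, Jackson and Tamon [4] and Feldman [7], give time $\tilde O(ns^2)$ for noiseless trees at constant accuracy. The same square appears in the exact learning of depth-$d$ trees, where Bshouty and Haddad-Zaknoon [3] use $\tilde O(2^{2d})+2^d\log n$ queries.

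In the agnostic setting, Kalai and Kanade [15] and Feldman [8] rederived the result of [12] by boosting. They make on the order of $(s/\varepsilon)^2$ calls to a parity learner that must detect correlations of order $\varepsilon/s$. Blanc, Lange, Qiao and Tan [1] give an agnostic learner that outputs a tree, in time $n^{O(\log\log n)}$ for trees of polynomial size. Fourier methods also learn disjoint DNF [16] and general DNF [14] in polynomial time.

Several of our ingredients have precedents.

- Decoding a product code one axis at a time goes back to Elias [6], and Gopalan, Guruswami and Raghavendra [10] studied the list-decoding version. Hemenway, Ron-Zewi and Wootters [13] take products of high-rate codes to obtain almost-linear-time decoders. Our grid plays the same role.
- We couple the blocks by dual decomposition with projected gradient steps [22]. Brukhim, Chen, Hazan and Moran [2] use pointwise steps of this kind for agnostic boosting. Our update can also be read as the error feedback used in gradient compression [19, 20].
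- Inside a block we build a bounded, calibrated surrogate for the target, as in [8, 11, 15, 21]. We find candidate sets of variables from correlated pairs of points, following Bshouty, Mossel, O'Donnell and Servedio [5].

## 3 Preliminaries

**Notation.** Logarithms are to base 2, and $\ln$ is the natural logarithm. Inputs are uniformly distributed, and $\mu$ denotes the uniform measure. We write $\langle u,v\rangle=\mathbb E_x[u(x)v(x)]$ and $\|u\|_1=\mathbb E_x|u(x)|$. The map $\mathrm{clip}$ projects onto $[-1,1]$, and $\mathrm{sign}(0)=1$. The characters are $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and $\hat u(S)=\langle u,\chi_S\rangle$.

**Learning model.** The learner has query access to an arbitrary labelling $f$ of $\{0,1\}^n$. The loss $\ell(a,y)$ is convex and 1-Lipschitz in the prediction $a\in[-1,1]$. The risk is
$$L(h)=\mathbb E_x\,\ell(h(x),f(x)).$$
Writing a query costs time $n$, and arithmetic operations have unit cost. We assume that $\ell(a,y)+va$ can be minimized over $a\in[-1,1]$ in constant time, with ties broken by a fixed rule. This holds for the linear, absolute, hinge and rescaled squared losses.

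**Subcube sums.** A subcube is obtained by fixing some of the variables. Its width is the number of fixed variables.

**Definition 1.** For $\Lambda\ge1$, the class $\mathcal C(s,\Lambda)$ consists of the functions $t:\{0,1\}^n\to[-1,1]$ that can be written as $t=\sum_T c_T\mathbf 1_T$ over at most $s$ subcubes, with
$$\max_T|c_T|\le\Lambda\qquad\text{and}\qquad\sum_T|c_T|\,\mu(T)\le\Lambda .$$

A decision tree with $s$ leaves and leaf values in $[-1,1]$ lies in $\mathcal C(s,1)$. So does any convex combination of trees with $s$ leaves in total. The $\pm1$-valued version of a disjoint $s$-term DNF lies in $\mathcal C(s+1,3)$.

## 4 Learning on a Grid

We first describe the learner for one block $B$ of at most $n$ variables. The block is partitioned into $b\ge4$ *cells* $A_1,\dots,A_b$. Let $q$ be a positive multiple of $b$, let $\delta\in(0,1/2]$, and set
$$D=bq,\qquad \Gamma=(eb)^q,\qquad \beta=\frac{\delta}{2\Gamma},\qquad \theta=\frac{\delta}{8b\,2^q\,\Gamma},\qquad Z=\frac{\Gamma\log(2n)}{\delta}.$$

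A subcube is *balanced* if it fixes at most $q$ variables in each cell. An *atom* is a function $\alpha=\mathbf 1_C\chi_Y/\mu(C)$, where $C$ is a subcube, $Y$ contains no variable fixed by $C$, and at most $D$ variables occur in total.

A list $\mathcal L$ of sets of variables defines a dictionary $\mathcal D(\mathcal L)$. It consists of the atoms for which

- the variables fixed by $C$ form a union $U$ of at most $b^2$ members of $\mathcal L$, and
- $Y=Y'\setminus U$, where $Y'$ is a union of at most $b$ members of $\mathcal L$.

**Definition 2 (complete list).** Let $u:\{0,1\}^B\to[-1,1]$. For a cell $A$ and an assignment $x$ to $B\setminus A$, let $u_x$ be the restricted function on $\{0,1\}^A$. A list is *complete* for $u$ if it contains $\emptyset$ and, for every cell $A$, every $S\subseteq A$ with $|S|\le q$ and
$$\Pr_x\big[\,|\widehat{u_x}(S)|>\theta\,\big]>\theta\,2^{-D}.$$

Lemma 3 in Appendix B computes complete lists. Algorithm 1 uses them to fit a surrogate $p$ to its input $g$. Since $p$ is known explicitly, evaluating it requires no queries.

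> **Algorithm 1: BLOCK-LEARN**
>
> **Input:** query access to $g:\{0,1\}^B\to[-1,1]$, and a random seed $\omega$.
>
> 1. Compute a complete list $\mathcal L_g$ for $g$. Query $g$ on one uniform sample, used to estimate $\langle g,\alpha\rangle$ for all atoms. Also query it on $\lfloor16/\delta^2\rfloor+1$ uniform test batches. Set $p\leftarrow0$.
> 2. With fresh randomness, compute a complete list $\mathcal L_p$ for $p$. Estimate $\langle g-p,\alpha\rangle$ for every $\alpha\in\mathcal D(\mathcal L_g\cup\mathcal L_p)$.
> 3. If the estimate for some $\alpha=\mathbf 1_C\chi_Y/\mu(C)$ has magnitude above $\beta/2$ and sign $\sigma$, set $p\leftarrow\mathrm{clip}\big(p+\sigma\frac\beta4\mathbf 1_C\chi_Y\big)$ and go to step 2.
> 4. Set $\phi=\mathrm{sign}(p)$, and estimate $\langle p-g,\phi\rangle$ on an unused test batch. If the estimate exceeds $\delta/2$, set $p\leftarrow\mathrm{clip}\big(p-\frac\delta4\phi\big)$ and go to step 2.
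>
> **Output:** $\phi$.

Now let $B_1,\dots,B_k$ partition all $n$ variables, and write $x=(x_1,\dots,x_k)$ accordingly. For $g:\{0,1\}^n\to[-1,1]$, define $(\mathsf M_i^\omega g)(x)$ as follows. Fix the blocks other than $B_i$ as in $x$, run BLOCK-LEARN with seed $\omega$ on the restricted function, and evaluate its output at $x_i$. The same seed is used for every restriction.

> **Algorithm 2: GRID-LEARN**
>
> **Input:** query access to $f$, and parameters $b,k,q,\delta,R$.
>
> 1. Assign each variable independently and uniformly to one of $kb$ cells. Group the cells into blocks $B_1,\dots,B_k$ of $b$ cells each.
> 2. Draw independent seeds $\omega_{i,r}$ for $i\le k$ and $r\le R$. Let $Q_i\subseteq\{0,1\}^{B_i}$ be the set of points queried by BLOCK-LEARN under the seeds $\omega_{i,1},\dots,\omega_{i,R}$.
> 3. Query $f$ on $Q_1\times\dots\times Q_k$. Store the answers and the seeds.
>
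> **Output:** $h=\frac1R\sum_{r=1}^R\phi^k_r$, defined by the following recursion. Set $\eta=1/(2\sqrt R)$, $v^i_1=0$ for all $i$, and $v^k_r=0$ for all $r$. For $r=1,\dots,R$,
> $$\begin{aligned}\phi^0_r(x)&=\operatorname*{argmin}_{a\in[-1,1]}\ \big\{\ell(a,f(x))+v^0_r(x)\,a\big\},\\ \phi^i_r&=\mathsf M_i^{\omega_{i,r}}\Big(\tfrac12\big(v^{i-1}_r-v^i_r\big)\Big)&&(1\le i\le k),\\ v^i_{r+1}&=\mathrm{clip}\big(v^i_r+\eta\,(\phi^i_r-\phi^{i+1}_r)\big)&&(0\le i<k).\end{aligned}$$

The recursion defines functions on the whole cube. We will see that $h(z)$ can nevertheless be computed for any $z$ from the stored data alone. Our main result follows, and Appendix A contains its proof.

**Theorem 1.** For every $\kappa\in(0,1]$ there is a constant $c$ with the following property. Let $n,s,\Lambda\ge1$ and $\varepsilon\in(0,1/2]$, and put
$$K=s^{1+\kappa}\Big(\frac{\Lambda\log(2n)}{\varepsilon}\Big)^{c}.$$
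With suitable parameters, GRID-LEARN outputs $h:\{0,1\}^n\to[-1,1]$ such that, for every $f$:

1. $\mathbb E\,L(h)\le\inf_{t\in\mathcal C(s,\Lambda)}L(t)+\varepsilon$.
2. The algorithm makes at most $K$ queries, all non-adaptive, and runs in time $nK$.
3. The hypothesis $h$ can be evaluated at any point in time $nK$, without further queries.

**Remarks.**

1. The exponent of $s$ cannot be less than one, even without noise (Proposition 1).
2. If $\Lambda\log(2n)/\varepsilon=s^{o(1)}$, letting $\kappa$ tend to zero slowly gives $s^{1+o(1)}$ queries and time $n\,s^{1+o(1)}$.
3. Most of the computation takes place when $h$ is evaluated, so part 3 is essential. Without it, one could store a random sample and postpone an exhaustive search until prediction time.

**Proof Sketch.** There are two steps. The first shows that BLOCK-LEARN is an agnostic learner that uses little more than $2^D$ queries. Note that $\Gamma=2^{D\log(eb)/b}$, which is a small power of $2^D$ when $b$ is large.

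**Lemma 1.** For each $b\ge4$ there is a constant $C_b$ such that the following holds.

- BLOCK-LEARN makes $m=O_b(2^DZ^{14})$ queries, which depend only on its seed.
- It runs in time $n(2^DZ)^{C_b}$, and its output $\phi$ can be evaluated in that time.
- For every $g$, and every subcube sum $t=\sum_Tc_T\mathbf 1_T$ with values in $[-1,1]$,
$$\mathbb E_\omega\langle g,\phi\rangle\ \ge\ \langle g,t\rangle-3\delta-\delta\sum_T|c_T|\,\mu(T)-2\sum_{T\text{ unbalanced}}|c_T|\,\mu(T).$$

The second step combines the blocks. Simply applying the $k$ learners in succession could amplify the noise, since each would imitate the mistakes of its predecessor. In GRID-LEARN, the function $v^i$ accumulates the disagreement between stages $i$ and $i+1$ and feeds it back to both. As a result, only the excess errors add up.

**Lemma 2.** Fix the partition and a function $t:\{0,1\}^n\to[-1,1]$. Suppose that
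$$\mathbb E_\omega\langle g,\mathsf M_i^\omega g\rangle\ge\langle g,t\rangle-\Delta$$
for every $i$ and every $g:\{0,1\}^n\to[-1,1]$. Then
$$\mathbb E\,L(h)\le L(t)+2k\Delta+\frac{2k}{\sqrt R}.$$

A random partition balances almost all of the mass of $t$ with $kD\approx\log s$. We choose $b$ so that the grid has almost linear size. We then choose $k$ so that the running time in Lemma 1 is negligible.

## 5 Consequences

### 5.1 Decision trees

**Corollary 1.** Fix $\kappa>0$. Let $f:\{0,1\}^n\to\{-1,1\}$ be arbitrary, and let $\mathrm{opt}$ be the least error on $f$ of a decision tree with $s$ leaves. There is a non-adaptive learner that, with probability at least $9/10$, outputs a Boolean hypothesis with error at most $\mathrm{opt}+\varepsilon$. Learning and evaluation both take time $n\,s^{1+\kappa}\,\mathrm{poly}(\log n,1/\varepsilon)$. The same holds for disjoint $s$-term DNF formulas.

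*Proof.* Apply Theorem 1 with $\ell(a,y)=(1-ay)/2$ and accuracy $\varepsilon/4$. Draw $\vartheta$ uniformly from $[-1,1]$ and put $H=\mathrm{sign}(h-\vartheta)$. Then $\mathbb E_\vartheta H(x)=h(x)$, so the expected error of $H$ is at most $\mathrm{opt}+\varepsilon/4$.

Since $\mathrm{opt}\le1/2$, Markov's inequality shows that the error is at most $\mathrm{opt}+\varepsilon/2$ with probability at least $\varepsilon/4$. Repeat the construction $O(1/\varepsilon)$ times. Estimate all the errors to within $\varepsilon/4$ on $O(\varepsilon^{-2}\log(1/\varepsilon))$ uniform points, and return the best hypothesis. ∎

**Proposition 1.** If $n\ge\log s$, every learner with expected error at most $1/4$ on all size-$s$ trees must make at least $s/4$ queries in the worst case.

*Proof.* Let $f$ be a uniformly random function of the first $a=\lfloor\log s\rfloor$ variables. After $m$ queries, at least $2^a-m$ entries of its table remain independent uniform signs. The expected error is therefore at least $(1-m/2^a)/2$. This forces $m\ge2^{a-1}\ge s/4$. ∎

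### 5.2 DNF with bounded overlap

**Corollary 2.** Fix $\kappa>0$. An $s$-term DNF in which every input satisfies at most $j$ terms can be learned to expected error $\varepsilon$ in time $n\,s^{1+\kappa}\,\mathrm{poly}(j,\log n,1/\varepsilon)$.

*Proof.* Let $N(x)$ be the number of terms that $x$ satisfies, and put $t=(2N-1)/(2j)$. Then $t\in\mathcal C(s+1,2)$ and $f(x)t(x)\ge1/(2j)$ everywhere. For the hinge loss $\ell(a,y)=\max\{0,\frac1{2j}-ay\}$ we thus have $L(t)=0$. The error of $\mathrm{sign}(h)$ is at most $2jL(h)$, so it suffices to apply Theorem 1 with accuracy $\varepsilon/(2j)$. ∎

## 6 Discussion

We have shown that the time needed to learn decision trees from queries has exponent one in the size of the tree, with or without noise. Lemma 2 uses nothing about trees, and it applies to any class whose restrictions to a block have a non-adaptive agnostic learner.

The result has three limitations. The constant $c$ grows as $\kappa$ decreases, so earlier algorithms may be faster when $\varepsilon$ is polynomially small in $s$. The hypothesis is not a tree, and it is much slower to evaluate than one. Finally, the bound does not cover DNF formulas whose terms overlap heavily. Whether those can be learned in almost-linear time remains open.

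---

# Supplementary

## A Proofs

**Proof of Lemma 1.** The proof uses Lemmas 3 and 4 from Appendix B. Set
$$J=\lfloor2^{D+4}/\beta^2\rfloor+1,\qquad \xi=\delta/(3J+2),$$
so that $\log(1/\xi)=O_b(Z)$. If the algorithm would exceed $J$ iterations, or runs out of test batches, it stops and returns the constant 1.

*Sample sizes.* Each list is computed by Lemma 3 with failure probability $\xi$. For $g$, this takes $O_b(2^DZ^{14})$ queries.

There are at most $(3n+1)^D$ atoms. For each atom $\alpha$, the random variable $g(x)\alpha(x)$ has magnitude and second moment at most $2^D$. By Bernstein's inequality, a uniform sample of size
$$O\Big(2^D\beta^{-2}\log\frac{(3n+1)^D}{\xi}\Big)=O_b(2^DZ^3)$$
estimates all the values $\langle g,\alpha\rangle$ to within $\beta/8$, except with probability $\xi$. This guarantee covers every atom, so the adaptive choice of dictionary is harmless. In each iteration, a fresh sample of the same size does the same for $p$.

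Each test batch has size $O(\delta^{-2}\log(1/\xi))$ and is independent of the functions $p$ and $\phi$ that it tests. By Hoeffding's inequality, it estimates $\langle p-g,\phi\rangle$ to within $\delta/4$, except with probability $\xi$. Together the batches contain $O_b(Z^5)$ points.

All queries to $g$ are made in step 1 and depend only on the seed. This proves the query bound. By a union bound, with probability at least $1-\delta$ every list is complete and every estimate has the stated accuracy. Assume for now that this event holds.

*Termination.* The potential $\mathbb E_x(g-p)^2$ starts at most 1, and clipping cannot increase it.

An update in step 3 has $\sigma\langle g-p,\alpha\rangle\ge\beta/4$. It lowers the potential by at least
$$\frac\beta2\,\mu(C)\,\sigma\langle g-p,\alpha\rangle-\frac{\beta^2}{16}\,\mu(C)\ \ge\ \frac{\beta^2}{16}\,2^{-D}.$$
An update in step 4 has $\langle p-g,\phi\rangle\ge\delta/4$, and lowers the potential by at least $\delta^2/16$. Hence the algorithm stops normally, within $J$ iterations and without running out of batches.

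*Accuracy.* At termination, $|\langle g-p,\alpha\rangle|\le\beta$ for every atom in the dictionary. Lemma 4 gives $|\langle g-p,\mathbf 1_T\rangle|\le\delta\mu(T)$ for every balanced $T$. For unbalanced $T$, we use the trivial bound $2\mu(T)$.

The test in step 4 gives $\langle g,\phi\rangle\ge\langle p,\phi\rangle-\delta$. Moreover, $\langle p,\phi\rangle=\|p\|_1\ge\langle p,t\rangle$, because $|t|\le1$. Therefore
$$\langle g,\phi\rangle\ \ge\ \langle g,t\rangle-\delta-\delta\sum_T|c_T|\,\mu(T)-2\sum_{T\text{ unbalanced}}|c_T|\,\mu(T).$$
On the failure event we still have $\langle g,\phi\rangle\ge\langle g,t\rangle-2$. This costs at most a further $2\delta$ in expectation.

*Running time.* The function $p$ is evaluated at a point by replaying at most $J$ updates. Each update reads the current value and at most $D$ input bits. By Lemma 3, the combined list $\mathcal L$ has size $O_b(2^DZ^8)$. Its dictionary has at most $2^D(|\mathcal L|+1)^{b^2+b}$ atoms. Every step therefore takes time $n(2^DZ)^{O_b(1)}$, and so does the whole run. ∎

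**Proof of Lemma 2.** Fix a round $r$ and omit it from the notation. Put $g^i=(v^{i-1}-v^i)/2$. Since $v^k=0$, we have $v^0=2\sum_{i=1}^kg^i$. The definition of $\phi^0$ gives
$$L(\phi^0)+\langle v^0,\phi^0\rangle\ \le\ L(t)+\langle v^0,t\rangle\ =\ L(t)+2\sum_{i=1}^k\langle g^i,t\rangle .$$

Each $g^i$ takes values in $[-1,1]$ and depends only on the seeds of earlier rounds. The hypothesis of the lemma thus gives $\mathbb E\langle g^i,t\rangle\le\mathbb E\langle g^i,\phi^i\rangle+\Delta$. Summation by parts gives
$$\langle v^0,\phi^0\rangle-2\sum_{i=1}^k\langle g^i,\phi^i\rangle=\sum_{i=0}^{k-1}\langle v^i,\phi^i-\phi^{i+1}\rangle .$$
Combining these facts, in every round
$$\mathbb E\Big[L(\phi^0_r)+\sum_{i=0}^{k-1}\langle v^i_r,\phi^i_r-\phi^{i+1}_r\rangle\Big]\le L(t)+2k\Delta.\tag{1}$$

Next fix $i<k$ and a point $x$. Write
$$v_r=v^i_r(x),\qquad e_r=\phi^i_r(x)-\phi^{i+1}_r(x)\in[-2,2],\qquad \sigma=\mathrm{sign}\Big(\sum_re_r\Big).$$
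Clipping does not increase the distance to $\sigma$, so
$$(v_{r+1}-\sigma)^2\le(v_r-\sigma)^2+2\eta\,(v_r-\sigma)\,e_r+4\eta^2 .$$
Summing over $r$ and using $v_1=0$, we get
$$\sum_rv_re_r\ \ge\ \Big|\sum_re_r\Big|-\frac1{2\eta}-2\eta R\ =\ \Big|\sum_re_r\Big|-2\sqrt R .$$

Let $\bar\phi^i=\frac1R\sum_r\phi^i_r$. Average (1) over the rounds, apply the last inequality at every $x$, and use the convexity of $L$. This yields
$$\mathbb E\Big[L(\bar\phi^0)+\sum_{i=0}^{k-1}\|\bar\phi^i-\bar\phi^{i+1}\|_1\Big]\le L(t)+2k\Delta+\frac{2k}{\sqrt R}.$$
Since $\ell$ is 1-Lipschitz, the expression in brackets is at least $L(\bar\phi^k)=L(h)$. ∎

### A.1 Proof of the main theorem

**Parameters.** Choose an integer $b\ge4$ such that
$$\Big(1+\frac1b\Big)\Big(1+\frac{14\log(eb)}{b}\Big)\le1+\frac\kappa2 .\tag{2}$$
Set $k=\lceil6C_b/\kappa\rceil$, where $C_b$ is the constant of Lemma 1. Both $b$ and $k$ depend only on $\kappa$. Next set
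$$\delta=\frac{\varepsilon}{32k\Lambda},\qquad R=\lceil4k/\varepsilon\rceil^2,\qquad d=\lceil\log(s/\delta)\rceil .$$
Finally, let $q$ be the least multiple of $b$ with
$$q\ \ge\ \Big(1+\frac1b\Big)\frac d{kb}+b\ln\frac{kb}\delta .$$

**Risk.** Fix $t=\sum_Tc_T\mathbf 1_T$ in $\mathcal C(s,\Lambda)$. Call $T$ *bad* if it fixes more than $q$ variables in one of the $kb$ cells. Put
$$W=\sum_{T\text{ bad}}|c_T|\,\mu(T).$$
Subcubes of width greater than $d$ contribute at most $s\Lambda2^{-d}\le\Lambda\delta$ to $W$.

Now let $T$ have width at most $d$. The number $X$ of its fixed variables in a given cell is binomial, with mean at most $d/(kb)$. Since $e^{1/b}-1\le\frac1b(1+\frac1b)$,
$$\Pr[X>q]\le e^{-q/b}\,\mathbb E\,e^{X/b}\le\exp\Big(\frac1b\Big[\Big(1+\frac1b\Big)\frac d{kb}-q\Big]\Big)\le\frac\delta{kb}.$$
So $T$ is bad with probability at most $\delta$. It follows that $\mathbb E\,W\le2\Lambda\delta$.

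Condition on the partition, and fix a block $B_i$. Every assignment to the other blocks restricts $t$ to a subcube sum on $B_i$ with values in $[-1,1]$. The restriction of $T$ has average measure $\mu(T)$ over these assignments, and it can be unbalanced only if $T$ is bad. Averaging Lemma 1 over the assignments verifies the hypothesis of Lemma 2 with
$$\Delta=3\delta+\Lambda\delta+2W .$$
Averaging over the partition gives $\mathbb E\,\Delta\le8\Lambda\delta$. Hence
$$\mathbb E\,L(h)\le L(t)+16k\Lambda\delta+\frac{2k}{\sqrt R}\le L(t)+\varepsilon .$$
The algorithm does not depend on $t$, so part 1 follows.

**Queries.** Put $\Pi=\Lambda\log(2n)/\varepsilon\ge2$. From here on, implicit constants may depend on $\kappa$. The choice of $q$ gives
$$kD=kbq\le\Big(1+\frac1b\Big)\log s+O(\log\Pi).\tag{3}$$
Each $Q_i$ has at most $Rm$ points, and Lemma 1 gives
$$m\le2^{D(1+14\log(eb)/b)}\,\Pi^{O(1)} .$$
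By (2) and (3),
$$(Rm+1)^k\le s^{1+\kappa/2}\,\Pi^{O(1)}.\tag{4}$$
This bounds the number of queries. The queries depend only on the partition and the seeds.

Since $b\ge4$, we have $\Gamma\le2^D$. Hence (3) gives $2^DZ\le s^{3/k}\,\Pi^{O(1)}$. One run of BLOCK-LEARN, or one evaluation of its output, therefore takes time at most
$$n\,s^{3C_b/k}\,\Pi^{O(1)}\le n\,s^{\kappa/2}\,\Pi^{O(1)}.\tag{5}$$
This also bounds the length of a seed. Drawing the seeds and writing the queries thus takes time $n\,s^{1+\kappa}\,\Pi^{O(1)}$, which proves part 2.

**Evaluation.** Given $z=(z_1,\dots,z_k)$, let $Q_i^+=Q_i\cup\{z_i\}$ and define
$$G_i=Q_1^+\times\dots\times Q_i^+\times Q_{i+1}\times\dots\times Q_k\qquad(0\le i\le k).$$
Then $G_0\subseteq G_1\subseteq\dots\subseteq G_k$. The labels on $G_0$ are stored, and $z\in G_k$.

We show by induction on $r$ that $v^i_r$ and $\phi^i_r$ can be computed on $G_i$ for every $i$. The functions $v^i_1$ are zero. Suppose that each $v^i_r$ is known on $G_i$.

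- Computing $\phi^0_r$ on $G_0$ requires only $f$ and $v^0_r$ on $G_0$.
- To compute $\phi^i_r$ at $x\in G_i$ for $i\ge1$, BLOCK-LEARN queries $v^{i-1}_r$ and $v^i_r$ at points obtained from $x$ by replacing $x_i$ with a member of $Q_i$. These points lie in $G_{i-1}$, where both functions are known.
- Computing $v^i_{r+1}$ on $G_i$ requires $v^i_r$, $\phi^i_r$ and $\phi^{i+1}_r$ on $G_i$. The last of these is known because $G_i\subseteq G_{i+1}$.

In particular, we obtain $h(z)$ with no new query. By (4), the computation consists of at most
$$O(kR)\,(Rm+1)^k\le s^{1+\kappa/2}\,\Pi^{O(1)}$$
steps, each within the time bound (5). This proves part 3. ∎

## B Auxiliary results

We use the notation of Section 4 for a single block.

**Lemma 3 (finding a complete list).** Let $u:\{0,1\}^B\to[-1,1]$, and let $\xi\in(0,1)$ satisfy $\log(1/\xi)=O_b(Z)$. Using $O_b(2^DZ^{14})$ non-adaptive queries and time $n(2^DZ)^{O_b(1)}$, one can output a list of size $O_b(2^DZ^8)$ that is complete for $u$ with probability at least $1-\xi$.

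*Proof.* For each cell $A$, draw
$$M=\Big\lceil2^D\theta^{-1}\ln\frac{2b(n+1)^q}{\xi}\Big\rceil$$
independent assignments to $B\setminus A$. A cell has at most $(n+1)^q$ subsets of size at most $q$. So, except with probability $\xi/2$, every nonempty set $S$ required by Definition 2 has $|\widehat{u_x}(S)|>\theta$ for some sampled assignment $x$.

Fix a cell $A$ and a sampled assignment $x$. For $S\subseteq A$, define
$$w(S)=\sum_{S'\supseteq S}2^{-|S'|}\,\widehat{u_x}(S')^2 .$$
The weight $w$ is non-increasing under inclusion, and Parseval's identity gives $\sum_Sw(S)\le1$. Put $\tau=\theta^22^{-q}$. If $|S|\le q$ and $|\widehat{u_x}(S)|>\theta$, then $S$ and all its subsets have weight at least $\tau$.

To estimate $w$, draw a uniform subset $I\subseteq A$ and a uniform point $a\in\{0,1\}^A$. Obtain $a'$ from $a$ by resampling the coordinates outside $I$. Then
$$\mathbb E\big[u_x(a)u_x(a')\mid I\big]=\sum_{S'\subseteq I}\widehat{u_x}(S')^2 .$$
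The expectation of $(-1)^{|S\setminus I|}\,\mathbf 1[S'\subseteq I]$ equals $2^{-|S'|}$ if $S\subseteq S'$, and zero otherwise. Hence
$$w(S)=\mathbb E\big[u_x(a)\,u_x(a')\,(-1)^{|S\setminus I|}\big].$$

For each cell and sampled assignment, draw
$$N=O\Big(\tau^{-2}\log\frac{2bM(n+1)^q}{\xi}\Big)$$
independent triples $(I,a,a')$. By Hoeffding's inequality, except with probability $\xi/2$, these estimate the weights of all sets of size at most $q$ to within $\tau/4$, simultaneously for all cells and assignments.

Now search upward from $\emptyset$. Keep a set if its estimated weight is at least $\tau/2$, and try all one-variable extensions of the kept sets of size less than $q$. Abandon the search if more than $4/\tau$ sets are kept.

When the estimates are accurate, every kept set has weight at least $\tau/4$, so the search is not abandoned. It then finds every $S$ with $|S|\le q$ and $|\widehat{u_x}(S)|>\theta$. Output $\emptyset$ together with all the kept sets.

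Since $2^q\le\Gamma$, we have $1/\theta=O_b(Z^2)$ and $1/\tau=O_b(Z^5)$. Thus $M=O_b(2^DZ^3)$ and $N=O_b(Z^{11})$. The number of queries is $2bMN=O_b(2^DZ^{14})$, and the list has size $O(bM/\tau)=O_b(2^DZ^8)$. Each search tests $O(n/\tau)$ sets, which gives the time bound. ∎

**Lemma 4 (the dictionary controls all balanced subcubes).** Let $g,p:\{0,1\}^B\to[-1,1]$, and let $\mathcal L$ be complete for both. Suppose that $|\langle g-p,\alpha\rangle|\le\beta$ for all $\alpha\in\mathcal D(\mathcal L)$. Then every balanced subcube $T$ satisfies
$$|\langle g-p,\mathbf 1_T\rangle|\le\delta\,\mu(T).$$

*Proof.* We first bound the effect of an unlisted set. Let $S\subseteq A_j$ satisfy $|S|\le q$ and $S\notin\mathcal L$. Let $\alpha$ be any atom that involves no variable of $A_j$. Since $\|\alpha\|_1=1$ and $|\alpha|\le2^D$, completeness gives
$$|\langle g,\chi_S\,\alpha\rangle|=\big|\mathbb E_x[\widehat{g_x}(S)\,\alpha(x)]\big|\le\theta+2^D\cdot\theta2^{-D}=2\theta .$$
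The same bound holds for $p$, so
$$|\langle g-p,\chi_S\,\alpha\rangle|\le4\theta.\tag{6}$$

Let $V_j$ be the set of variables that $T$ fixes in $A_j$. Choose a point $x^*\in T$ and put $\sigma_S=\chi_S(x^*)$. Then
$$\frac{\mathbf 1_T}{\mu(T)}=\prod_{j=1}^b\rho_j,\qquad\text{where}\qquad \rho_j=\sum_{S\subseteq V_j}\sigma_S\chi_S .$$

For each $j$, construct $U_j\subseteq V_j$ greedily, starting from $\emptyset$. While some $S\in\mathcal L$ with $S\subseteq V_j$ has $|S\setminus U_j|>q/b$, add $S$ to $U_j$. Since $|V_j|\le q$, fewer than $b$ sets are added. Define
$$\mathcal Y_j=\{S\setminus U_j:\ S\in\mathcal L,\ S\subseteq V_j\}.$$
Its members are subsets of $V_j$ of size at most $q/b$, so
$$|\mathcal Y_j|\le\sum_{l\le q/b}\binom ql\le(eb)^{q/b}=\Gamma^{1/b}.$$

Let $C_j$ be the subcube that fixes $U_j$ as in $x^*$, and put
$$\tilde\rho_j=\sum_{\substack{S\subseteq V_j\\ S\setminus U_j\in\mathcal Y_j}}\sigma_S\chi_S=\frac{\mathbf 1_{C_j}}{\mu(C_j)}\sum_{Y\in\mathcal Y_j}\sigma_Y\chi_Y .$$
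The second expression shows that $\prod_j\tilde\rho_j$ is a signed sum of at most $\Gamma$ atoms. Each of them fixes the variables $U=\bigcup_jU_j$, which is a union of at most $b^2$ listed sets. Each has a parity set of the form $(\bigcup_jS_j)\setminus U$ with $S_j\in\mathcal L$. These atoms belong to $\mathcal D(\mathcal L)$, and hence
$$\Big|\Big\langle g-p,\prod_j\tilde\rho_j\Big\rangle\Big|\le\Gamma\beta=\frac\delta2.\tag{7}$$

The first expression for $\tilde\rho_j$ includes every listed subset of $V_j$. So $\rho_j-\tilde\rho_j$ is a signed sum of at most $2^q$ characters $\chi_S$, all with $S\notin\mathcal L$. Now telescope:
$$\prod_j\rho_j-\prod_j\tilde\rho_j=\sum_{j=1}^b\tilde\rho_1\cdots\tilde\rho_{j-1}\,(\rho_j-\tilde\rho_j)\,\rho_{j+1}\cdots\rho_b .$$
In the $j$-th summand, the factors other than $\rho_j-\tilde\rho_j$ multiply to a signed sum of at most $\Gamma$ atoms, none of which involves $A_j$. By (6),
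$$\Big|\Big\langle g-p,\prod_j\rho_j-\prod_j\tilde\rho_j\Big\rangle\Big|\le b\cdot2^q\cdot\Gamma\cdot4\theta=\frac\delta2 .$$
Adding (7) and multiplying by $\mu(T)$ proves the lemma. ∎
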